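# The Dimensionality of a Diffusion Process Is Its Denoising Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality-varying diffusion replaces a noisy state by a linear state of lower dimension. Its error analysis requires the discarded signal to be weak. We remove this requirement and determine how far the dimension can fall when upsampling may call a trained denoiser. The answer is the noise-prediction loss. If the loss stays below $\ell$ down to some noise level, then $(1+\delta)\ell$ random coordinates, plus a polylogarithmic number, suffice to reconstruct a sample and restore its full-dimensional noisy state. The data and the denoiser are arbitrary, and no bound involves the ambient dimension. When many samples are downsampled together, the maximum of the loss is replaced by a maximal average, which can be arbitrarily smaller. Both thresholds are sharp. Below them, every linear downsampler chosen independently of the model needs exponentially many denoiser calls in the worst case.

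## 1. Introduction

Diffusion models [2] generate data by undoing Gaussian noise, and every intermediate state has as many coordinates as the data. A very noisy state reveals little about the underlying sample, so a much shorter vector ought to serve in its place.

Subspace diffusion [3] and the dimensionality-varying diffusion process (DVDP) of Zhang et al. [1] act on this idea. Both keep a subspace and later refill its complement with white noise. The refill is accurate when the signal in the complement is negligible, which DVDP arranges by attenuating it. This leaves a basic question open: *how many linear coordinates does it take to replace a given diffusion state?*

We answer it for upsamplers that use the trained denoiser as a black box. The answer depends only on the denoiser's expected errors, which training already measures.

- **One sample.** The required dimension is the largest loss met on the way to the target noise level (Theorem 1). The restored state is an exactly Gaussian noisy copy of the sample, up to an error whose Euclidean norm does not grow with the dimension.
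- **Many samples.** The required dimension per sample is a maximal average of the loss (Theorem 2). With optimal denoisers, any rate above the information dimension gives arbitrarily accurate reconstruction, for every distribution of finite variance.
- **Optimality.** No linear downsampler chosen independently of the model improves on either threshold (Theorem 3). For Gaussian data, the loss remains a lower bound even with full knowledge of the distribution and unlimited computation.

## 2. Related Work

**Varying dimensionality of diffusion models.** Zhang et al. [1] bound the error of a change of dimension by the strength of the discarded component. Karimian, Mohades and Lederer [4] find how many principal directions a white-noise refill needs for Gaussian data with a power-law spectrum. We use random directions and a nonlinear upsampler, and assume nothing about the spectrum.

**Denoising and compressed sensing.** Donoho, Johnstone and Montanari [5] proposed that the number of measurements needed by approximate message passing (AMP) equals the minimax risk of its denoiser. Metzler, Maleki and Baraniuk [6] applied this prediction to general image denoisers. The rigorous results that we know require convexity [10] or Lipschitz continuity [7, 8, 9]. Theorem 1 attains the predicted threshold for every measurable denoiser, using a modified algorithm.

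Our analysis builds on Gaussian conditioning [7, 11], in a form close to Lu's [12], and on the orthogonalization of Montanari and Wu [13]. The latter work proves optimality among first-order methods for Gaussian matrices. Our lower bound concerns all matrices and all decoders with black-box access. The refinement step uses a form of Borell's reverse hypercontractivity [24].

**Spatial coupling.** Our batch downsampler is a spatially coupled matrix. Such matrices were developed for compressed sensing by Krzakala et al. [14]. Donoho, Javanmard and Montanari [15] proved that they reach the information dimension of a scalar source. Our Lemma 1 adapts the potential argument of [16], and the determinant argument in Theorem 3 is related to area theorems [17]. What is new is the treatment of arbitrary denoisers and the matching bound over all matrices.

**Discussion with information-theoretic limits.** The denoising error is known or predicted to govern random linear estimation in several models with unlimited computation [18–21]. Posterior sampling is a nearly optimal decoder for general priors [22], but it can be intractable even when denoising is easy [23]. We ask what can be done by calling the denoiser.

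## 3. Background

After rescaling, the diffusion state of $x\in\mathbb R^d$ at signal-to-noise ratio (SNR) $\gamma$ is $x+Z/\sqrt\gamma$, where $Z\sim\mathcal N(0,I)$. A denoiser $\eta$ corresponds to the noise predictor $\epsilon(y)=\sqrt\gamma\,(y-\eta(y))$. Its loss on $x$, summed over coordinates, is

$$
\ell_x(\gamma)=\mathbb E\,|Z-\epsilon(x+Z/\sqrt\gamma)|^2=\gamma\,\mathbb E\,|\eta(x+Z/\sqrt\gamma)-x|^2 . \tag{1}
$$

A DVDP state is obtained by scaling orthogonal components of $x$, deleting some of them, and adding noise. By the singular value decomposition, every noisy linear image of $x$ has this form, up to a rotation.

## 4. Loss-Matched Diffusion Process

We first describe the low-dimensional states and the upsampler. We then bound the error and prove optimality. Proofs are in Appendix A.

### 4.1 Forward Process

**Notation list.**

- $C$ and $c$ are positive absolute constants that may change between occurrences. The parameters $\delta,p,\varepsilon$ lie in $(0,1/2]$.
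- A *profile* consists of SNRs $0<\gamma_1\le\dots\le\gamma_T$ and errors $D_0>D_1>\dots>D_T>0$. Larger $t$ means less noise. We write $\Delta_t=D_{t-1}-D_t$.
- The denoisers $\eta_1,\dots,\eta_T:\mathbb R^d\to\mathbb R^d$ are arbitrary measurable maps.
- A sample $x$ *fits* the profile if $|x|^2\le D_0$ and $\mathbb E|\eta_t(x+Z/\sqrt{\gamma_t})-x|^2\le D_t$ for $1\le t\le T$.

The two thresholds are

$$
\kappa_1=\max_{1\le t\le T}\gamma_tD_{t-1},
\qquad
\kappa_\infty=\max_{0\le s<T}\frac{\sum_{t>s}\gamma_t\Delta_t}{\log(D_s/D_T)} . \tag{2}
$$

For a finely spaced profile, $\kappa_1$ is essentially the largest loss. Likewise, $\kappa_\infty$ is the largest average of the loss, with respect to $\log D$, over a range ending at the last level. Since $\Delta_t\le D_{t-1}\log(D_{t-1}/D_t)$, we have $\kappa_\infty\le\kappa_1$.

**One sample.** The state is

$$
y=Mx+\sigma w\in\mathbb R^k, \tag{3}
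$$

where $M$ and $w$ have independent standard Gaussian entries, $\sigma>0$, and the upsampler knows $M$. Theorem 1 prescribes $k$ and $\sigma$. When it is applied to shorter and shorter initial parts of the profile, $k$ decreases and $\sigma$ increases. These states therefore form a Markov chain that deletes coordinates and adds noise.

**Many samples.** Given $x_1,\dots,x_L$, set $x_i=0$ for all other integers $i$. For a window length $W$, define

$$
\xi_r=W^{-1/2}(x_{r-W+1},\dots,x_r),\qquad 1\le r\le L+W-1 .
$$

The batch state consists of an independent state (3) for each $\xi_r$, together with a few further rows of the form (3) for each $x_i$.

### 4.2 Reverse Process

The upsampler alternates two operations. A *converter* turns a good estimate into a noisy state of high SNR. A *refinement* turns that state into a better estimate. The converter reuses its rows at every level, so the dimension depends on the largest loss and not on the sum of the losses.

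**Converter.** A converter for a vector $\xi$ holds two groups of rows,

$$
y_A=A\xi+\sigma w_A\in\mathbb R^{k_A},\qquad y_B=B\xi+\sigma w_B\in\mathbb R^{k_B}.
$$

On receiving its $s$-th estimate $m_s$, it does the following.

1. Form $r_s=y_A-Am_s+\sigma w_s$ and $r'_s=y_B-Bm_s+\sigma w'_s$, with fresh standard Gaussian vectors $w_s,w'_s$.
2. Let $v_s$ be the last vector in the Gram–Schmidt orthonormalization of $r_1,\dots,r_s$.
3. Let $R_s$ be upper triangular with positive diagonal and $R_s^\top R_s=(\langle r'_i,r'_j\rangle/k_B)_{i,j\le s}$. Let $(c_{js})_{j\le s}$ be the last column of $\sqrt{k_A}\,R_s^{-1}$.
4. Store $\alpha_s=\sum_{j\le s}c_{js}$ and $o_s=A^\top v_s+\sum_{j\le s}c_{js}m_j$.

To *read out* at SNR $\tau$, choose $\theta_1,\theta_2,\dots\in[0,1]$ in turn, each as large as possible subject to $\sum_{j\le s}\theta_j\alpha_j^2\le\tau$. With a fresh standard Gaussian $z$, return

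$$
Y=\frac1\tau\Big[\sum_s\theta_s\alpha_so_s+\Big(\tau-\sum_s\theta_s^2\alpha_s^2\Big)^{1/2}z\Big]. \tag{4}
$$

**Refinement to level $t$.** The input is a state $Y$ for $x$ at a nominal SNR $\tau\ge(1+\delta)\gamma_t$. First add noise to lower $\tau$ to exactly $(1+\delta)\gamma_t$. Then compute $N$ candidates

$$
\eta_t\big(Y+(1/\gamma_t-1/\tau)^{1/2}z_j\big),\qquad j=1,\dots,N,
$$

with fresh standard Gaussians $z_j$. Take $k_S$ unused rows $y_S=Sx+\sigma w_S$ and return the candidate $m$ that minimizes $|y_S-Sm|$.

**Order of operations.** For one sample, submit the estimate $0$. For $t=1,\dots,T$, read out at SNR $(1+\delta)\gamma_t$, refine to level $t$, and submit the result. Return the last estimate $\hat x$ and a final read-out at SNR $\gamma_T$.

For a batch, each $\xi_r$ has its own converter. A sample is refined from a weighted average of the $W$ read-outs that contain it. The schedule is given in Appendix A.4.

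### 4.3 Error Analysis

An arbitrary denoiser can react to any feature of its input, so matching the variance of the noise is not enough. The converter produces exactly Gaussian noise, up to a small shift.

**Proposition 1.** *Run converters with independent matrices and noises, in a deterministic order and with deterministic read-out SNRs. Let every estimate be a function of earlier read-outs and of randomness independent of the converters. Suppose each converter receives at most $n$ estimates, and*

$$
k_A\ge n,\qquad k_B\ge\max\{\delta k_A,\ C\delta^{-2}(n+\log(1/p))\}.
$$

*On an extension of the probability space, each read-out can be written as $Y=\xi+(Z+b)/\sqrt\tau$, with the following properties.*

1. *$Z$ is standard Gaussian. If one read-out is fixed for each converter, the corresponding vectors $Z$ are independent.*
2. *For each converter, with probability at least $1-p$, the bound $|b|^2\le C\delta^{-1}(n+\log(1/p))$ holds for every read-out at which its latest estimate $m$ satisfies*

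$$
\tau\,(|\xi-m|^2+2\sigma^2)\le k_A/(1+\delta). \tag{5}
$$

Refinement absorbs the shift. It also turns a bound in expectation into a bound with high probability, while nearly preserving the constant.

**Proposition 2.** *Let $x$ fit the profile and let $\sigma^2\le\delta D_t$. Suppose $Y=x+(Z+b)/\sqrt\tau$, where $\tau\ge(1+\delta)\gamma_t$, $Z$ is standard Gaussian, and $b$ may depend on $Z$. Given $\beta$, take*

$$
N=\Big\lceil\exp\Big(C\delta^{-1}\big(\beta^2+\log\tfrac1{\delta p}\big)\Big)\Big\rceil,\qquad k_S\ge C\delta^{-2}\log N .
$$

*Then the refined estimate $m$ satisfies*

$$
\mathbb P\big(|b|\le\beta\ \text{ and }\ |m-x|^2>(1+3\delta)D_t\big)\le p .
$$

**Theorem 1 (One Sample).** *Let $\Lambda=T+\log(1/p)$, let $\sigma^2=c\delta D_T$, and suppose*

$$
k\ge(1+\delta)\kappa_1+C\delta^{-4}T\Lambda .
$$

*For every $x$ that fits the profile, the reverse process with suitable parameters uses $T$ rounds of at most $\exp(C\delta^{-2}\Lambda)$ denoiser calls. It returns $\hat x$ and $Y=x+(Z+b)/\sqrt{\gamma_T}$, where $Z$ is standard Gaussian and, with probability at least $1-p$,*

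$$
|\hat x-x|^2\le(1+\delta)D_T,\qquad |b|^2\le C\delta^{-1}\Lambda .
$$

The noise $Z$ has squared norm about $d$, whereas the bound on $b$ involves neither $d$ nor $k$. All probabilities include the randomness of $M$.

To state the result in terms of the loss, take $\gamma_t=(1+\delta)^t\gamma_0$. Suppose that $\gamma_0|x|^2\le\ell$ and that $\ell_x(\gamma_t)\le\ell$ for all $t\ge1$. Then $x$ fits the profile $D_t=\ell/\gamma_t$, which has $\kappa_1=(1+\delta)\ell$. For fixed $\delta$ and $p$, the dimension is

$$
(1+\delta)^2\ell+O\big(\log^2(\gamma_T/\gamma_0)\big), \tag{6}
$$

and the number of calls is polynomial in $\gamma_T/\gamma_0$. This is the threshold predicted in [5, 6].

With a larger state, one call per level is enough, and the error can be measured in total variation.

**Corollary 1.** *Let $0<\sigma^2\le D_T$ and $k\ge C(\kappa_1+1)(T/\varepsilon)^4$. There is an upsampler that makes $T$ denoiser calls in total and whose output, for every $x$ that fits, is within total variation $\varepsilon$ of $\mathcal N(x,I/\gamma_T)$.*

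Thus, for data that fit the profile, a sampler of the pair $(M,y)$ yields a sampler of the full diffusion state. If the SNR doubles at each level, only logarithmically many full-dimensional calls are needed.

A batch can do better, because samples at levels of small loss leave capacity for samples at levels of large loss.

**Theorem 2 (Many Samples).** *Let $\sigma^2=c\delta D_T$. There is a constant $C'$, depending only on $\delta$, $T$ and $D_0/D_T$, such that for every $L\ge C'$ there is a batch state of dimension at most*

$$
L\big[(1+\delta)\kappa_\infty+C'\log(L/p)\big]
$$

*with the following property. For all $x_1,\dots,x_L$ that fit the profile, the reverse process makes at most $(L/p)^{C'}$ calls. It returns $\hat x_i$ and $Y_i=x_i+(Z_i+b_i)/\sqrt{\gamma_T}$, where the $Z_i$ are independent standard Gaussians. With probability at least $1-p$, for all $i$,*

$$
|\hat x_i-x_i|^2\le(1+\delta)D_T,\qquad |b_i|^2\le C'\log(L/p).
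$$

For independent samples, only the population loss is needed. Write $I(\gamma)=I(X;X+Z/\sqrt\gamma)$ for the mutual information.

**Corollary 2.** *Suppose $\mathbb E|X|^2\le D_0$ and $\mathbb E|\eta_t(X+Z/\sqrt{\gamma_t})-X|^2\le D_t$ for all $t$. For suitably large batches of independent copies of $X$, a state with $(1+\delta)\kappa_\infty$ coordinates per sample gives average squared error at most $(1+\delta)D_T$, with probability at least $1-p$.*

*With the optimal denoisers of any $X$ of finite variance, arbitrarily small error is achieved at every rate above the lower information dimension $\liminf_{\gamma\to\infty}2I(\gamma)/\log\gamma$.*

### 4.4 Optimality

A *black-box scheme* consists of a matrix $M\in\mathbb R^{k\times Ld}$ and a decoder. The matrix is arbitrary, may be random, and may depend on the profile. It does not depend on the samples or the denoisers. The decoder receives $M$ and the noiseless vector $M(x_1,\dots,x_L)$. It has unlimited computation and makes at most $N$ adaptive denoiser calls.

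**Theorem 3 (Optimality).** *Suppose that $k\le(1-\delta)L\kappa_\infty$, or that $L=1$ and $k\le(1-\delta)\kappa_1$. Let $h=\min_t\gamma_t\Delta_t$. For all sufficiently large $d$ and every black-box scheme, there are denoisers and fitting samples for which at least $\delta L/2$ of the samples have*

$$
|\hat x_i-x_i|^2\ge(1-\delta)D_{T-1},
$$

*except with probability*

$$
q=C\delta^{-1}(N+1)L^2T\,(D_0/D_T)\,e^{-c\delta^2h}.
$$

To compare the three theorems, fix $\delta$ with $(1+\delta)D_T<(1-\delta)D_{T-1}$ and multiply every $\gamma_t$ by a factor tending to infinity. Then $\kappa_1$, $\kappa_\infty$ and $h$ grow in proportion. The additive terms and the call counts in Theorems 1 and 2 stay fixed. Above each threshold a bounded number of calls suffices, and below it exponentially many are necessary.

Theorem 3 is a worst-case statement over models with a given profile. For Gaussian data there is also an unconditional bound.

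**Proposition 3.** *Let $X\sim\mathcal N(0,\Sigma)$, and let $\ell=\operatorname{tr}[\gamma\Sigma(I+\gamma\Sigma)^{-1}]$ be its optimal loss at SNR $\gamma$. Let $M$ be any random matrix with $k$ rows that is independent of $X$. Generate $Y$ from $(M,MX)$ in any way. Suppose $Y=X+(Z+b)/\sqrt\gamma$, where $Z$ is standard Gaussian and independent of $X$, and $\mathbb P(|b|\le\beta)\ge1/2$. Then*

$$
\sqrt k\ge\sqrt\ell-C(1+\beta).
$$

### 4.5 Comparison with Subspace Diffusion

Refilling the complement of a rank-$k$ projection $P$ with white noise gives $Y=PX+Z/\sqrt\gamma$. This can require almost every coordinate, even when the loss is small.

Let $X$ be uniform on the $d$ standard basis vectors, and let $\gamma=2^T$. For the true diffusion state, the event $\langle Y,X\rangle\ge1$ has probability $1/2$. After a refill, with $P$ fixed or independently random, its probability is

$$
\mathbb E\,\Phi\big(-\sqrt\gamma\,|(I-P)X|^2\big)\le\tfrac12-\tfrac13(1-k/d),
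$$

where $\Phi$ is the normal distribution function. Total variation error $\varepsilon$ in the law of $(X,Y)$ therefore requires $k\ge(1-3\varepsilon)d$.

Soft thresholding has loss at most $4\log d+2$ on these samples at every SNR [28]. Corollary 1 therefore achieves the same accuracy with $k=O(\varepsilon^{-4}T^4\log d)$. The attenuation in DVDP avoids the refill error by weakening the state to be restored. Our upsampler restores the unattenuated state.

## 5. Examples

**Gaussian data.** Let $\ell$ be as in Proposition 3. At any SNR up to $\gamma$, the loss of the optimal linear denoiser on a random sample has mean at most $\ell$ and variance at most $2\ell$. Start the geometric profile at $\gamma_0\asymp1/\operatorname{tr}\Sigma$, and suppose $\ell\gg\log^2(2+\gamma\operatorname{tr}\Sigma)$. Markov's and Chebyshev's inequalities and (6) show that dimension $(1+o(1))\ell$ suffices. By Proposition 3, no choice of directions does better to first order, including principal components.

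**Discrete data.** Let $X$ be uniform on $\{-1,1\}^d$. Reducing the mean error below $d/2$ requires an SNR bounded away from zero, so every profile that does so has $\kappa_1\ge cd$. However, $I(\gamma)$ is bounded, so Corollary 2 applies at every positive rate. For independent coordinates this phenomenon is known from [15]. Corollary 2 gives it for every finitely supported distribution, using only its ordinary denoisers.

## 6. Conclusion

The denoising loss determines the linear dimension of a diffusion state when the denoiser is used for upsampling. Its maximum is the threshold for one sample, and its maximal average is the threshold for a batch.

These results concern dimension and denoiser calls, and we make no claim about practical running time. The matrices use dense Gaussian blocks. The call counts near the thresholds are large, especially for batches with a large ratio $D_0/D_T$. The law of the restored state is averaged over the random matrix, although the reconstruction guarantees also hold for most fixed matrices on most samples. It remains open whether fast structured matrices attain the same thresholds for arbitrary denoisers.

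## References

[1] H. Zhang, R. Feng, Z. Yang, et al. Dimensionality-varying diffusion process. *CVPR*, 2023. arXiv:2211.16032.

[2] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[3] B. Jing, G. Corso, R. Berlinghieri, T. Jaakkola. Subspace diffusion generative models. *ECCV*, 2022.

[4] R. Karimian, A. Mohades, J. Lederer. How many directions must a truncated diffusion sampler retain? Matching bounds under power-law spectra. arXiv:2610.10640.

[5] D. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory*, 2013.

[6] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.

[7] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

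[8] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.

[9] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. Preprint, 2025.

[10] S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.

[11] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[12] Y. M. Lu. Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. *IEEE Trans. Inf. Theory*, 2021.

[13] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. Preprint, 2022.

[14] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*, 2012.

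[15] D. Donoho, A. Javanmard, A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inf. Theory*, 2013.

[16] A. Yedla, Y.-Y. Jian, P. Nguyen, H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inf. Theory*, 2014.

[17] K. Bhattad, K. Narayanan. An MSE-based transfer chart for analyzing iterative decoding schemes using a Gaussian approximation. *IEEE Trans. Inf. Theory*, 2007.

[18] Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*, 2012.

[19] G. Reeves, H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. *ISIT*, 2016.

[20] G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580.

[21] Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. arXiv:2212.10624.

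[22] A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

[23] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[24] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.

[27] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[28] D. Donoho, I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

# Appendix

## A. Proofs and Derivations

### A.1 Proof of Proposition 1

Fix a converter. We may assume that it receives exactly $n$ estimates. Put

$$
\bar A=[A,w_A,w_1,\dots,w_n],\qquad
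\bar B=[B,w_B,w'_1,\dots,w'_n],\qquad
e_s=(\xi-m_s,\ \sigma,\ \sigma\mathbf 1_s),
$$

where $\mathbf 1_s$ is the $s$-th basis vector of $\mathbb R^n$. Both matrices are standard Gaussian, and

$$
r_s=\bar Ae_s,\qquad r'_s=\bar Be_s,\qquad |e_s|^2=|\xi-m_s|^2+2\sigma^2 .
$$

The last $n$ coordinates make the $e_s$ linearly independent. Let $q_1,\dots,q_n$ be their Gram–Schmidt vectors. Let $P_s$ project onto the orthogonal complement of $q_1,\dots,q_s$, and let $\Pi_s$ project onto that of $v_1,\dots,v_s$.

**Conditional laws.** The *history* consists of the variables exposed so far in all converters and all outside randomness used so far. When $m_s$ arrives, the history determines $q_s$. We then expose $\bar Bq_s$, next $g_s=\Pi_{s-1}\bar Aq_s$, and finally $\bar A^\top v_s$.

We claim that, given the history before this step,

$$
(\Pi_{s-1}\bar A,\ \bar BP_{s-1})\ \overset{\rm law}{=}\ (\Pi_{s-1}\tilde AP_{s-1},\ \tilde BP_{s-1}). \tag{A1}
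$$

Here $\tilde A$ and $\tilde B$ are fresh independent standard Gaussian matrices, which are also independent across converters.

The claim holds for $s=1$. Assume it for $s$. Then $\bar Bq_s$ is standard Gaussian and independent of $\bar BP_s$. Since $\Pi_{s-1}\bar A$ annihilates $q_1,\dots,q_{s-1}$, the vector $\Pi_{s-1}r_s$ is a positive multiple of $g_s$. Hence $v_s=g_s/\chi_s$, where $\chi_s=|g_s|$ has the chi distribution with $k_A-s+1$ degrees of freedom.

Write $\Pi_{s-1}\bar A=g_sq_s^\top+\Pi_{s-1}\tilde AP_s$. The second term is independent of $g_s$, and

$$
\bar A^\top v_s=\chi_sq_s+P_s\tilde A^\top v_s,\qquad \Pi_s\bar A=\Pi_s\tilde AP_s . \tag{A2}
$$

Given $g_s$, the two terms containing $\tilde A$ are independent, because $\Pi_sv_s=0$. The stored values $\alpha_s,o_s$ are functions of exposed variables, so later estimates reveal nothing more. This proves (A1) for $s+1$.

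**Decomposition.** Let $\zeta$ be an auxiliary upper triangular matrix with independent standard Gaussian entries on and above the diagonal. Its $s$-th column is exposed at step $s$. Define

$$
G_s=P_s\tilde A^\top v_s+\sum_{j\le s}\zeta_{js}q_j .
$$

Given the earlier history and $\bar Bq_s$, the vector $G_s$ is standard Gaussian. The same information determines $\alpha_s$.

Let $Q=[q_1,\dots,q_n]$ and $E=[e_1,\dots,e_n]$. By (A1), $\bar BQ$ is a standard Gaussian $k_B\times n$ matrix. Let $U$ be the triangular factor, with positive diagonal, in the QR decomposition of $\bar BQ/\sqrt{k_B}$. Then $R_n=UQ^\top E$, so $ER_n^{-1}=QU^{-1}$.

Let $J$ delete the last $n+1$ coordinates. Since $Je_j=\xi-m_j$, equation (A2) gives

$$
o_s=\alpha_s\xi+JG_s+JQH\mathbf 1_s,\qquad
H=\operatorname{diag}(\chi_s)-\sqrt{k_A}\,U^{-1}-\zeta . \tag{A3}
$$

**The Gaussian part.** For a read-out (4), set

$$
Z=\tau^{-1/2}\Big[\sum_s\theta_s\alpha_sJG_s+\Big(\tau-\sum_s\theta_s^2\alpha_s^2\Big)^{1/2}z\Big],
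$$

and define $b$ by $Y=\xi+(Z+b)/\sqrt\tau$. Each scalar coefficient in $Z$ is determined before its Gaussian vector is exposed. The squares of these coefficients always sum to one.

Fix one read-out and one test vector $u_r$ for each converter $r$. At any stage, let $Z_r^*$ be the partial sum defining $Z_r$, and let $V_r^*$ be the sum of its squared coefficients. Then

$$
\exp\Big(i\sum_r\langle u_r,Z_r^*\rangle+\tfrac12\sum_r|u_r|^2V_r^*\Big)
$$

is a bounded martingale. At the end every $V_r^*$ equals one. The joint characteristic function of the $Z_r$ is therefore that of independent standard Gaussians. This proves part 1.

**The shift.** Put $\Lambda_0=n+\log(1/p)$. By Bartlett's decomposition, the upper triangular entries of $\sqrt{k_B}\,U$ are independent. They are standard Gaussian above the diagonal, and the $s$-th diagonal entry is chi with $k_B-s+1$ degrees of freedom.

We use two standard bounds [25, Theorems 3.1.1 and 4.4.5]. Each fails with probability at most $2e^{-u^2}$.

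- A chi variable with $j$ degrees of freedom is within $Cu$ of $\sqrt j$.
- An $n\times n$ matrix whose entries are independent standard Gaussians or zeros has norm at most $C(\sqrt n+u)$.

It follows that, with probability at least $1-p$,

$$
\max_s|\chi_s-\sqrt{k_A}|+\|\zeta\|+\sqrt{k_B}\,\|U-I\|\le C\sqrt{\Lambda_0}.
$$

On this event, the assumptions on $k_B$ give $\|U\|^2\le1+\delta$ and $\|U^{-1}-I\|\le2\|U-I\|$. Hence $\|H\|^2\le C\Lambda_0/\delta$.

Suppose the latest estimate is $m_t$. The definition of $\alpha_s$ gives $\sum_{s\le t}\alpha_s(R_t)_{st}=\sqrt{k_A}$. By Cauchy–Schwarz,

$$
k_A\le\frac{|r'_t|^2}{k_B}\sum_{s\le t}\alpha_s^2\le(1+\delta)|e_t|^2\sum_{s\le t}\alpha_s^2 .
$$

Under (5), this implies $\sum_{s\le t}\alpha_s^2\ge\tau$, and so $\sum_{s\le t}\theta_s\alpha_s^2=\tau$. Substituting (A3) into (4) now gives

$$
b=\tau^{-1/2}JQH\sum_{s\le t}\theta_s\alpha_s\mathbf 1_s .
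$$

Thus $|b|\le\|H\|$, which proves part 2. ∎

### A.2 Proof of Proposition 2

Adding noise preserves the form of $Y$ and does not increase $|b|$. We may therefore assume $\tau=(1+\delta)\gamma_t$. Put $\rho=(1+\delta)^{-1/2}$ and define

$$
\mathcal G=\{z:|\eta_t(x+z/\sqrt{\gamma_t})-x|^2\le(1+\delta)D_t\},
$$

$$
\pi(u)=\mathbb P_z\big(\rho u+\sqrt{1-\rho^2}\,z\in\mathcal G\big).
$$

Given $(Z,b)$, each candidate independently has squared error at most $(1+\delta)D_t$ with probability $\pi(Z+b)$.

Markov's inequality gives $\mathbb E\pi(Z)=\mathbb P(Z\in\mathcal G)\ge\delta/2$. Hence $\mathcal S=\{\pi\ge\delta/4\}$ has Gaussian measure at least $\delta/4$. Gaussian concentration [26] states that

$$
\mathbb P(Z\in\mathcal S)\;\mathbb P(\operatorname{dist}(Z,\mathcal S)\ge a)\le e^{-a^2/4}.
$$

Except with probability $p/3$, the vector $Z$ is therefore within distance $a=2\sqrt{\log(12/(\delta p))}$ of $\mathcal S$.

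Since $\rho^2/(1-\rho^2)=1/\delta$, Cauchy–Schwarz applied to the likelihood ratio of two shifted Gaussians gives

$$
\pi(u)^2\le\pi(u')\exp(|u-u'|^2/\delta).
$$

If also $|b|\le\beta$, it follows that

$$
\pi(Z+b)\ge(\delta/4)^2\exp\big(-(a+\beta)^2/\delta\big).
$$

By the choice of $N$, some candidate then has squared error at most $(1+\delta)D_t$, except with probability $p/3$.

The selection rows are independent of the candidates. For each candidate $m'$, the vector $y_S-Sm'$ has independent Gaussian entries of variance $|x-m'|^2+\sigma^2$. Except with probability $p/3$, all $N$ empirical variances are within a factor $1\pm\delta/3$ of their means. The selected candidate then satisfies

$$
|m-x|^2\le(1+\delta)^2D_t+\delta\sigma^2\le(1+3\delta)D_t .\qquad∎
$$

### A.3 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** We prove the statement with $\sigma^2=\delta D_T$ and with $1+C\delta$ in place of $1+\delta$. Rescaling $\delta$ then gives the theorem.

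Use one converter with $n=T+1$ and

$$
k_A=\lceil(1+\delta)^2(1+5\delta)\kappa_1\rceil+n,\qquad
k_B=\lceil\delta k_A+C\delta^{-2}\Lambda\rceil .
$$

Apply both propositions with failure probability $p/(T+1)$. We may take $\beta^2=C\Lambda/\delta$, $\log N\le C\delta^{-2}\Lambda$ and $k_S\le C\delta^{-4}\Lambda$.

Suppose the estimate before round $t$ has squared error at most $(1+3\delta)D_{t-1}$. This holds for $t=1$. For $\tau=(1+\delta)\gamma_t$,

$$
\tau(|x-m|^2+2\sigma^2)\le(1+\delta)(1+5\delta)\gamma_tD_{t-1}\le k_A/(1+\delta).
$$

So (5) holds. Outside the failure events, $|b|\le\beta$ and the next estimate has squared error at most $(1+3\delta)D_t$. The final read-out satisfies (5) as well.

There is one failure event for the converter and one for each refinement. Their total probability is at most $p$. The number of rows used is

$$
k_A+k_B+Tk_S\le(1+C\delta)\kappa_1+C\delta^{-4}T\Lambda .\qquad∎
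$$

**Corollary 1.** Suppose $Y=x+(Z+b)/\sqrt\tau$ and $\tau\ge2\gamma$. Add independent noise of variance $1/\gamma-1/\tau$. Given $(Z,b)$, deleting $b$ changes the resulting law by at most $|b|\sqrt{\gamma/\tau}$ in total variation. With $b$ deleted, the unconditional law is $\mathcal N(x,I/\gamma)$.

Put $a=\varepsilon/(2T+2)$. Apply Proposition 1 with $\delta=1/2$, $p=a$ and $n=T+1$, so that $\beta^2=C/a$ bounds $|b|^2$. Take $k_A=k_B=\lceil C(\kappa_1+1)a^{-4}\rceil$.

Submit $0$. In round $t$, read out at $\tau=2\beta^2\gamma_t/a^2$, add noise to reach SNR $\gamma_t$, call $\eta_t$ once, and submit the result.

If the previous estimate has squared error at most $D_{t-1}/a$, then (5) holds. When $|b|\le\beta$, the query can be coupled to an exact noisy state except with probability $a$. By Markov's inequality, that exact state gives squared error above $D_t/a$ with probability at most $a$.

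After round $T$, make one more read-out with the same $\tau$ and lower it to SNR $\gamma_T$. The total probability of failure is at most $a+2Ta+a=\varepsilon$. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

We first construct a deterministic schedule. Set $K=(1+\delta)\kappa_\infty$ and $W=\lfloor D_0/(\delta D_T)\rfloor+1$. Give each $i\in\mathbb Z$ a level $t_i$, initially $T$ for $i\le0$ and $0$ for $i\ge1$. Define

$$
\bar D_r=\frac1W\sum_{i=r-W+1}^{r}D_{t_i},\qquad
\Gamma_i=\frac1W\sum_{r=i}^{i+W-1}\frac K{\bar D_r}.
$$

In each round, simultaneously raise every $t_i$ to the largest $t$ with $\gamma_t\le\Gamma_i$, whenever such a $t$ exceeds $t_i$.

**Lemma 1.** *Every $t_i$ reaches $T$ after finitely many rounds.*

*Proof.* If $t_i$ is nonincreasing in $i$, then so is $\Gamma_i$. The levels therefore stay nonincreasing in $i$. Each level is eventually constant in time, and each $\Gamma_i$ depends on finitely many levels. In the limiting configuration, $\Gamma_i<\gamma_{t_i+1}$ whenever $t_i<T$.

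In that configuration let $s=\lim_{i\to\infty}t_i$, and suppose $s<T$. Exchanging two finite sums gives

$$
\sum_i\Gamma_i\,(D_{t_i}-D_{t_{i-1}})=K\sum_r\frac{\bar D_r-\bar D_{r-1}}{\bar D_r}. \tag{A4}
$$

The $i$-th term on the left is at most $\sum_{t_i<t\le t_{i-1}}\gamma_t\Delta_t$. The left side is thus at most

$$
\sum_{t>s}\gamma_t\Delta_t\le\kappa_\infty\log(D_s/D_T).
$$

On the right, the ratios $\rho_r=\bar D_r/\bar D_{r-1}$ lie in $[1,1+\delta)$, and their product is $D_s/D_T>1$. Since $1-1/\rho\ge(\log\rho)/\rho$, the right side is strictly greater than

$$
\frac K{1+\delta}\log(D_s/D_T)=\kappa_\infty\log(D_s/D_T).
$$

This contradicts (A4). ∎

**Theorem 2.** As before, take $\sigma^2=\delta D_T$ and rescale $\delta$ at the end. Give each $\xi_r$ a converter with $n=WT+1$ and

$$
k_A=\lceil(1+\delta)^2(1+5\delta)K\rceil+n .
$$

Start with all estimates equal to zero, and follow the schedule until $t_1=\dots=t_L=T$. Samples with indices outside $\{1,\dots,L\}$ are known exactly and need no work. We maintain the bound $|\hat x_i-x_i|^2\le(1+3\delta)D_{t_i}$.

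Under this bound, the estimate of $\xi_r$ has squared error at most $(1+3\delta)\bar D_r$. Condition (5) therefore holds for $\tau_r=(1+\delta)K/\bar D_r$.

When the schedule raises sample $i$ to level $t$, read out each of its $W$ converters at SNR $\tau_r$. Let $Y_{r,i}$ be the part of read-out $r$ that belongs to sample $i$, and form

$$
Y=\frac1{\tau\sqrt W}\sum_{r=i}^{i+W-1}\tau_rY_{r,i},\qquad
\tau=\frac1W\sum_{r=i}^{i+W-1}\tau_r=(1+\delta)\Gamma_i . \tag{A5}
$$

Then $Y=x_i+(Z+b)/\sqrt\tau$, where

$$
Z=\sum_r\sqrt{\frac{\tau_r}{W\tau}}\,Z_{r,i},\qquad
b=\sum_r\sqrt{\frac{\tau_r}{W\tau}}\,b_{r,i}.
$$

By Proposition 1, $Z$ is standard Gaussian. Also $|b|^2\le W\max_r|b_r|^2$. Since $\tau\ge(1+\delta)\gamma_t$, Proposition 2 refines the sample to level $t$.

At the end of the round, submit the new estimates to the affected converters. Each sample is refined at most $T$ times, so each converter receives at most $n$ estimates.

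For the final states, note that

$$
\kappa_\infty\ge\frac{\gamma_T\Delta_T}{\log(D_{T-1}/D_T)}\ge\gamma_TD_T .
$$

Every $\xi_r$ now has squared error at most $(1+3\delta)D_T$, so every converter can be read out once at SNR $\gamma_T$. Combine these read-outs as in (A5), with $\tau_r=\tau=\gamma_T$. Different samples use disjoint coordinates of independent standard Gaussians, so the $Z_i$ are independent.

Take $L\ge W/\delta$ and give each failure event probability $p/(3LT)$. There are at most $2L$ converters and $LT$ refinements. The bounds on $|b|^2$, $\log N$ and $k_S$ are all at most $C'\log(L/p)$, and we may take $k_B\le\delta k_A+C'\log(L/p)$. The total dimension is

$$
(L+W-1)(k_A+k_B)+LTk_S\le L\big[(1+C\delta)\kappa_\infty+C'\log(L/p)\big].
$$

The number of calls is at most $LTN\le(L/p)^{C'}$, after enlarging $C'$. ∎

**Corollary 2.** Concatenate $n$ independent samples and apply each denoiser to them separately. By the law of large numbers, the concatenation fits the profile $(\gamma_t,(1+\delta)nD_t)$ with probability tending to one. This profile has threshold $(1+\delta)n\kappa_\infty$, and its constant $C'$ does not depend on $n$. Apply Theorem 2 to a fixed number $L$ of such groups, let $n$ grow, and rescale $\delta$ and $p$. This proves the first statement.

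For the second, assume that $X$ is centered and nonconstant. Its optimal error $D(\gamma)$ decreases continuously and strictly from $D_0=\mathbb E|X|^2$ to zero, and $D(\gamma)\le d/\gamma$. Let $\gamma(D)$ be the inverse function, and put $F(D)=\int_D^{D_0}\gamma(u)\,du$.

The identity $2I'(\gamma)=D(\gamma)$ [27] gives

$$
F(D(\gamma))=2I(\gamma)-\gamma D(\gamma)\le2I(\gamma).
$$

If $K>\liminf 2I(\gamma)/\log\gamma$, then $F(D)+K\log D$ is therefore unbounded below as $D\to0$. Hence there are arbitrarily small $D_*$ at which this function attains its minimum over $[D_*,D_0]$. For such a point,

$$
\int_{D_*}^{D}\gamma(u)\,du\le K\log(D/D_*)\qquad\text{for all }D\in[D_*,D_0].
$$

Choose a partition $D_0>\dots>D_T=D_*$ such that $\gamma(\cdot)$ varies by at most $\omega$ on each interval. Set $\gamma_t=\gamma(D_t)$. Since $D_s-D_*\le D_0\log(D_s/D_*)$, this profile has $\kappa_\infty\le K+\omega D_0$. Take $\omega$ small and apply the first statement. ∎

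### A.5 Proof of Theorem 3

Put $a=\delta/16$ and $\Delta_{T+1}=D_T$. We may assume $q<1$. With suitable constants in $q$, this implies

$$
L^2T\,(D_0/D_T)\,e^{-a^2h/4}<a. \tag{A6}
$$

All $o(1)$ terms below refer to $d\to\infty$ and are uniform over schemes.

**The instance.** Draw independent vectors

$$
v_{i,s}\sim\mathcal N\big(0,(1-a)\Delta_sI/d\big),\qquad i\le L,\quad s\le T+1,
$$

and let $x_i=\sum_sv_{i,s}$. Define

$$
\eta_t(y)=\sum_{j\le L}\sum_{s\le t}v_{j,s}\,\mathbf 1\{\langle y,v_{j,s}\rangle>\vartheta_s|y|\},
\qquad
\vartheta_s=(1-a)^2\Delta_s\sqrt{\gamma_s/d}.
$$

**The samples fit.** With probability $1-o(1)$, the Gram matrix of the $v_{i,s}$ is within $o(1)$ of its diagonal mean. Fix such vectors. Then $|x_i|^2\le D_0$.

Let $y=x_i+Z/\sqrt{\gamma_t}$ and $s\le t$. In the limit, $\langle y,v_{j,s}\rangle$ is Gaussian with mean $(1-a)\Delta_s\mathbf 1\{j=i\}$ and variance $(1-a)\Delta_s/\gamma_t$. The threshold $\vartheta_s|y|$ converges in probability to $(1-a)^2\Delta_s\sqrt{\gamma_s/\gamma_t}$.

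For $j=i$, the mean is at least $a\sqrt{h/2}$ standard deviations above the threshold. For $j\ne i$, it is at least that far below. Each indicator therefore equals $\mathbf 1\{j=i\}$, except with probability $e^{-a^2h/4}+o(1)$.

When all indicators are correct, the squared error is $(1-a)D_t+o(1)$. In every case it is at most $LD_0$. By (A6), the expected error is at most $D_t$ for large $d$.

**A configuration from which no sample can advance.** Condition on $M$ and delete linearly dependent rows. For levels $t_1,\dots,t_L$, let $\Sigma$ be block diagonal with blocks $D_{t_i}I_d$. Let $P$ be the orthogonal projection onto the row space of $M\Sigma^{1/2}$. Write $P_{ii}$ for its $i$-th diagonal block, and $\lambda_i=\operatorname{tr}P_{ii}$.

We claim that the levels can be chosen so that at least $\delta L/2$ of them are below $T$, and

$$
\lambda_i<(1-\delta/2)\,\gamma_{t_i+1}D_{t_i}\qquad\text{whenever }t_i<T. \tag{A7}
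$$

If $L=1$ and $k\le(1-\delta)\kappa_1$, choose $t_1+1$ to attain $\kappa_1$. Then (A7) holds because $\lambda_1\le k$.

Otherwise, start every sample at a level $s$ that attains $\kappa_\infty$. As long as some $i$ violates (A7), raise $t_i$ by one. Suppose this takes it from $t-1$ to $t$. By Sylvester's determinant identity, $\log\det(M\Sigma M^\top)$ changes by

$$
\log\det\Big(I-\frac{\Delta_t}{D_{t-1}}P_{ii}\Big)
\le-\frac{\Delta_t}{D_{t-1}}\lambda_i
\le-(1-\delta/2)\gamma_t\Delta_t .
$$

Each sample that reaches $T$ thus contributes a total decrease of at least $(1-\delta/2)\kappa_\infty\log(D_s/D_T)$.

Initially $\Sigma=D_sI$, and always $\Sigma\succeq D_TI$. The overall decrease is therefore at most $k\log(D_s/D_T)$. So the number of samples that reach $T$ is at most

$$
\frac{k}{(1-\delta/2)\kappa_\infty}\le(1-\delta/2)L .
$$

This proves the claim.

**No query finds a hidden vector.** Reveal to the decoder every $v_{i,s}$ with $s\le t_i$. The unrevealed part of $x_i$ is $\sqrt{(1-a)D_{t_i}/d}\;g_i$, where $g=(g_1,\dots,g_L)$ is standard Gaussian. Given the revealed vectors, observing the state is equivalent to observing $Pg$.

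For $t_i<s\le T$, the conditional law of $v_{i,s}$ is Gaussian. Its covariance is at most $\Delta_sI/d$, and its mean has norm at most

$$
\Delta_s\,|(Pg)_i|/\sqrt{D_{t_i}d}\,.
$$

Put $u=a\sqrt h$. The function $g\mapsto|(Pg)_i|$ is 1-Lipschitz and has second moment $\lambda_i$. Hence $|(Pg)_i|\le\sqrt{\lambda_i}+u$, except with probability $e^{-u^2/2}$.

On that event, consider any unit vector $y$ determined by the state, the revealed vectors and the decoder's randomness. Except with conditional probability $e^{-u^2/2}$,

$$
\langle y,v_{i,s}\rangle
\le\frac{\Delta_s(\sqrt{\lambda_i}+u)}{\sqrt{D_{t_i}d}}+u\sqrt{\frac{\Delta_s}d}
\le\Delta_s\sqrt{\frac{\gamma_s}d}\,\Big(1-\frac\delta4+2a\Big)
\le\vartheta_s .
$$

The second inequality uses (A7), $\gamma_{t_i+1}\le\gamma_s$, and $h\le\gamma_s\Delta_s\le\gamma_sD_{t_i}$.

Run the decoder with substitute denoisers that include only the revealed vectors. Its queries are then determined by the information just described. By a union bound, the substitute run and the true run agree, except with probability

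$$
(L+NLT)\,e^{-a^2h/2}\le q/2 .
$$

**The remaining error.** Consider a sample with $t_i<T$. Given $Pg$, the vector $g_i$ is standard Gaussian on $\ker P_{ii}$, which has dimension at least $d-k$. A shifted standard Gaussian has stochastically larger norm than a centered one. Hence, with probability $1-o(1)$, the output of the substitute run satisfies

$$
|\hat x_i-x_i|^2\ge(1-a-o(1))D_{t_i}\ge(1-\delta)D_{T-1}.
$$

The random instance fits with probability $1-o(1)$, and the conclusion fails with probability at most $q/2+o(1)$. For large $d$, some fixed fitting instance therefore has failure probability at most $q$. ∎

### A.6 Proof of Proposition 3

Diagonalize $\Sigma$, with eigenvalues $\mu_j$, and write $X=\Sigma^{1/2}g$ with $g$ standard Gaussian. Put

$$
Y_0=X+Z/\sqrt\gamma,\qquad
F=\operatorname{diag}\Big(\frac{\gamma\sqrt{\mu_j}}{1+\gamma\mu_j}\Big),\qquad
a_j=\frac{\gamma\mu_j}{1+\gamma\mu_j}.
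$$

The pairs $(g_j,(FY_0)_j)$ are independent and Gaussian, with $\mathbb E(FY_0)_j^2=\mathbb E\,g_j(FY_0)_j=a_j$. Moreover,

$$
\sum_ja_j=\ell,\qquad \|F\|\le\sqrt\gamma,\qquad \mathbb E|Fg|^2\le\gamma\ell .
$$

Let $P$ project onto the row space of $M\Sigma^{1/2}$. Given $(M,MX,Y)$, the vector $(I-P)g$ is a centered Gaussian with covariance at most $I$.

By Markov's and Chebyshev's inequalities, the following bounds hold together with probability greater than $1/2$:

$$
\langle g,FY_0\rangle\ge\ell-C\sqrt\ell,\qquad |FY_0|\le\sqrt\ell+C,\qquad |Fg|\le C\sqrt{\gamma\ell},
$$

$$
|Pg|\le\sqrt k+C,\qquad \langle(I-P)g,FY\rangle\le C|FY| .
$$

Some outcome satisfies all of them as well as $|b|\le\beta$. Since $Y=Y_0+b/\sqrt\gamma$, this outcome gives

$$
\ell-C(1+\beta)\sqrt\ell\ \le\ \langle g,FY\rangle\ \le\ (\sqrt k+2C)(\sqrt\ell+C+\beta).
$$

Rearranging and enlarging $C$ proves the claim. ∎
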